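# Monostability, energy, and oscillation in heterogeneous lateral inhibition circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy functions explain why symmetric neural networks settle, and they extend to excitatory-inhibitory (E-I) circuits whose reciprocal synapses are exactly matched. We determine how much mismatch an energy tolerates in a lateral inhibition circuit. The circuit has $k\to\infty$ linear-threshold excitatory neurons that interact only through a fixed number $m$ of linear interneurons. Weights are random, inputs are arbitrary constants, and inhibition is sufficiently fast. For every finite-variance weight distribution that is invariant under exchanging incoming and outgoing synapses, we find the exact loop gain $\gamma_1$ at which monostability for all inputs is lost. For isotropic unimodal weight fluctuations, which may obey Dale's law, we obtain a cascade of sharp thresholds $\gamma_1<\dots<\gamma_{m-1}$. Below $\gamma_2$ the circuit has an energy for every input; above it, some input produces a stable limit cycle. Above $\gamma_d$, and not below, the input alone can make the circuit approximate any flow on a $d$-dimensional trapping ball. For Gaussian weights the thresholds are explicit. They exceed the range of Lyapunov diagonal stability by factors that diverge as reciprocal synapses become perfectly correlated.

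## Introduction

The energy of Hopfield [1] and of Cohen and Grossberg [2] turns neural computation into descent on a landscape. It allows many memories while forbidding sustained oscillation. Its usual derivation needs symmetric synapses, which Dale's law excludes as soon as excitatory and inhibitory neurons interact.

Reciprocity can replace symmetry. Seung, Richardson, Lagarias and Hopfield [3] constructed a Lyapunov function for circuits in which every E-to-I synapse is matched by an I-to-E synapse of equal strength. Betteti, Retnaraj, Davydov, Cortés and Bullo [4] interpreted E-I dynamics as a game among neuronal energies. They used Lyapunov diagonal stability (LDS) to analyze lateral inhibition with homogeneous weights, and LDS is now known to give global exponential stability for all time constants [5]. The authors of [4] asked how heterogeneous, sign-constrained synapses move their lateral inhibition circuits between winner-take-all, oscillatory, and chaotic regimes. A sufficient condition such as LDS cannot by itself locate these transitions.

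Three lines of work bear on this question. Mean-field theories locate transitions in random networks when inputs are absent or independent of the weights [6, 7], whereas monostability in [4] concerns every input. Low-rank networks reduce to a few collective variables [8] and can approximate arbitrary dynamics [9], and random networks become expressive when only their biases are tuned [10]. Finally, area contraction rules out oscillation [11, 12] and yields sufficient conditions for convergence of neural networks [13]. We use both bias tuning and volume contraction.

Here we show that these two methods meet at the same gain. Below it, volumes contract for every input. Above it, some input realizes the behavior that contraction forbids. In the ensembles considered, this gives the exact range of monostability and the exact range of the energy principle.

## Letting the synapses of lateral inhibition vary

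### Many excitatory neurons share a few interneurons

Let $z\in\mathbb R^k$ and $y\in\mathbb R^m$ be the excitatory and inhibitory rates. We study

$$
\dot z_i=-z_i+\big[u_i-\gamma\,a_i^\top y\big]_0^1,\qquad
\tau\dot y=-y+\frac1k\sum_{i=1}^k b_i z_i. \tag{1}
$$

The vector $a_i\in\mathbb R^m$ lists the inhibitory weights onto neuron $i$, and $b_i$ lists its weights onto the interneurons. The loop gain is $\gamma>0$, the ratio of time constants is $\tau>0$, and $u\in\mathbb R^k$ is a constant input. Dale's law means $a_i,b_i\ge0$.

Under Dale's law, moving a constant factor from the $b_i$ to $\gamma$ keeps each interneuron's drive in $[0,1]$ whenever $z\in[0,1]^k$. Clipping that drive then has no effect. Thus (1) is the E$^k$-I circuit of [4], with several interneurons, heterogeneous weights, and no self-connections.

We draw the pairs $(a_i,b_i)$ independently from one distribution. It is *statistically reciprocal* if $(a,b)$ and $(b,a)$ have the same law. Individual synapses need not be matched.

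### Mismatched loops create positive feedback

Perturb the interneurons in a direction $v$. An unsaturated active neuron returns a signal along $v$ proportional to $-(a^\top v)(b^\top v)$. If $a=b$, this signal never reinforces the perturbation. If $a\ne b$, it can do so even when all weights are positive, and an input can silence every other neuron.

The strongest mean feedback available in $d$ directions is therefore

$$
h_d=\max_{V^\top V=I_d}\ \frac1d\,\mathbb E\big[-a^\top VV^\top b\big]_+,
\qquad \boxed{\gamma_d=1/h_d}, \tag{2}
$$

where $V\in\mathbb R^{m\times d}$ and $1/0=\infty$. With one interneuron and positive weights, $h_1=0$. The transitions below need several interneurons.

## Charting the dynamical regimes

The following statements hold almost surely for large $k$. Those about *every* input require $\tau\le\tau_0$, where $\tau_0>0$ depends on the distribution and the gain but not on $k$ or $u$. Those about *some* input hold for each $\tau>0$. Formal statements and proofs are in the Supporting information.

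### Weak gain leads to monostability

For $\gamma<\gamma_1$, every input produces a globally exponentially stable equilibrium. For every statistically reciprocal distribution this bound is exact: when $\gamma>\gamma_1$, some input produces an unstable equilibrium (Theorem 2).

### Intermediate gain preserves an energy

For $\gamma<\gamma_2$, every input admits a function $\mathcal E$ of the network state with

$$
\dot{\mathcal E}\le-\frac1k|\dot z|^2-|\dot y|^2, \tag{3}
$$

and every trajectory converges to an equilibrium (Theorem 1). For isotropic fluctuations and $m\ge3$, the circuit can have many stable equilibria when $\gamma_1<\gamma<\gamma_2$. Above $\gamma_2$, some input produces a stable limit cycle, so no energy of any form exists for that input.

### Strong gain lets the input choose the dynamics

For isotropic fluctuations and $d<m$, the gain $\gamma_d$ is the exact threshold for approximating arbitrary $d$-dimensional dynamics on an attracting disc (Theorem 3). The synapses stay fixed and only the input changes. In particular, for $m\ge4$, chaos in the sense of a horseshoe is impossible below $\gamma_2$ and possible above $\gamma_3$.

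### Gaussian synapses give an explicit phase diagram

Let the pairs of reciprocal weights be independent and jointly Gaussian, with a common mean, variance $\sigma^2$, and correlation $\cos\theta$, where $0<\theta<\pi$. For $1\le d<m$,

$$
\sigma^2\gamma_d=\Gamma_d:=
\frac{\int_0^\pi\sin^{d+1}t\,dt}{\int_0^\theta\sin^dt\,\sin(\theta-t)\,dt}. \tag{4}
$$

The thresholds depend on neither the mean weight nor $m$. The same formula at $d=0$ gives the LDS threshold, up to a factor $(m-1)/(m-2)$.

| Transition | Critical value of $\gamma\sigma^2$ | Uncorrelated weights |
|---|---|---|
| LDS fails (large $m$) | $2/(1-\cos\theta)$ | $2$ |
| Monostability fails | $\pi/(\sin\theta-\theta\cos\theta)$ | $\pi$ |
| Energy is lost, limit cycles appear | $4/(1-\cos\theta)^2$ | $4$ |
| All three-dimensional flows can be approximated | $\Gamma_3$ | $3\pi/2$ |

As $\theta\to0$, the first three thresholds grow as $\theta^{-2}$, $\theta^{-3}$ and $\theta^{-4}$. Reciprocity also limits the dimension that an input can control. For uncorrelated weights $\Gamma_d\sim\sqrt{2\pi d}$, whereas any positive correlation makes $\Gamma_d$ grow exponentially in $d$.

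Gaussian weights can be negative. The same constants govern log-normal weights, which obey Dale's law exactly, in the limit of weak heterogeneity with $m\ge2d$ (Proposition 4).

## Conclusions

### Where the energy principle ends

In these circuits, diagonal stability, monostability, and the existence of an energy are distinct properties. An energy can survive after individual synapses have lost reciprocity and the circuit has become multistable. With isotropic heterogeneity and fast inhibition, it disappears exactly when an input can recruit enough positive feedback to expand areas.

### What remains open

We have not located the onset of chaos within $[\gamma_2,\gamma_3]$. Exact sharpness for $d\ge2$ uses isotropy, and the inputs that attain the thresholds are tailored to the weights. Recurrent excitation, saturating interneurons, and $m$ proportional to $k$ lie outside our results. Comparable time constants can produce an earlier instability (Remark 2), and their phase diagram is unknown.

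# Supporting information

## 1 Preliminaries

### 1.1 Notation and assumptions

We write $|\cdot|$ for the Euclidean norm, $[t]_+=\max(t,0)$, $[t]_0^1=\min([t]_+,1)$, and $\mathrm Df$ for a Jacobian. A *$d$-frame* is a matrix with $d$ orthonormal columns. The norm $\|g\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant. *Eventually* means almost surely for all sufficiently large $k$.

**Assumption 1 (Random synapses).** The number $m$ is fixed. The pairs $(a_i,b_i)$ are independent copies of a pair $(a,b)$ with finite second moments.

This assumption is in force in all probabilistic statements.

**Assumption 2 (Statistical reciprocity).** The pairs $(a,b)$ and $(b,a)$ have the same law.

**Assumption 3 (Isotropic unimodal fluctuations).** We have $a=\bar w+S+\Delta$ and $b=\bar w+S-\Delta$. The vector $\bar w$ is deterministic. The vectors $S,\Delta$ are independent, and their densities are nonincreasing functions of the Euclidean norm.

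Assumption 3 implies Assumption 2. It is compatible with Dale's law, which holds if $|S|+|\Delta|\le\min_j\bar w_j$ almost surely.

The quantity $-a^\top VV^\top b$ for a $(d+1)$-frame is $1/d$ times its sum over the $d+1$ subframes with $d$ columns. Subadditivity of $[\cdot]_+$ therefore gives $\gamma_d\le\gamma_{d+1}$.

### 1.2 Collective dynamics

Put $r=\frac1k\sum_i b_iz_i$ and

$$
f(y)=-y+\frac1k\sum_i b_i[u_i-\gamma a_i^\top y]_0^1,\qquad
p=\frac{r+\tau y}{1+\tau},\qquad q=\frac{y-r}{1+\tau}.
$$

Then $y=p+q$. Measuring time in units of $1+\tau$, equation (1) gives the closed system

$$
p'=f(p+q),\qquad q'=-\kappa q-f(p+q),\qquad \kappa=\frac{(1+\tau)^2}{\tau}. \tag{5}
$$

Call its vector field $\mathcal F$. Where $J=\mathrm Df$ exists,

$$
\mathrm D\mathcal F=\begin{pmatrix}J&J\\-J&-\kappa I-J\end{pmatrix}.
$$

Each eigenvalue $\nu$ of $J$ contributes to the spectrum of this matrix the two roots of

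$$
\lambda^2+\kappa\lambda-\kappa\nu=0. \tag{6}
$$

Each $z_i$ is an exponentially stable linear filter of a bounded Lipschitz function of $y$. Hence every trajectory of (1) is bounded. Equilibria and periodic orbits of (5) lift uniquely to equilibria and periodic orbits of (1), with $z\in[0,1]^k$, and stable ones remain stable.

**Definition 1 (Universality).** The ensemble is *$d$-universal* at $(\gamma,\tau)$ if the following holds. Let $g$ be a $C^1$ vector field on the closed unit ball $\mathbb B\subset\mathbb R^d$ that points strictly inward on the boundary, and let $\delta>0$. Then eventually there is an input for which (5) has a forward invariant, locally exponentially attracting disc. In suitable affine coordinates this disc is a Lipschitz graph over $\mathbb B$, and its dynamics are

$$
\xi'=\eta\,\tilde g(\xi),\qquad \eta>0,\qquad \|\tilde g-g\|_{\rm Lip}\le\delta .
$$

In our construction, $\eta$ and the radius of the disc do not depend on $k$.

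### 1.3 Standard tools

**(T1) Error bound [14].** If an affine map $A$ has a zero in a closed polyhedron, the distance from any point $x$ of the polyhedron to those zeros is at most $C|A(x)|$.

**(T2) Anderson's inequality [15].** If $S$ has a radially nonincreasing density and $K$ is convex and symmetric about zero, then $\Pr(S+w\in K)\le\Pr(S\in K)$ for every $w$.

**(T3) Uniform law of large numbers [16, §§2.4, 2.6].** Let $(\omega_i,H_i)$ be independent and identically distributed, with $\omega_i\in\mathbb R^n$ and $\mathbb E|H_i|<\infty$. Almost surely, $\frac1k\sum_iH_i\mathbf 1\{\omega_i\in K\}$ converges to its mean uniformly over half-spaces $K$.

**(T4) Lipschitz invariant manifolds [17, §6.1].** Let $A$ be Hurwitz and let $R=(R_1,R_2)$ satisfy $\|R\|_{\rm Lip}\le K$ globally. There are $\eta_0,C>0$, depending only on $A$ and $K$, such that for $0<\eta\le\eta_0$ the system

$$
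\xi'=\eta R_1(\xi,\zeta),\qquad \zeta'=A\zeta+\eta R_2(\xi,\zeta)
$$

has an invariant graph $\zeta=\Theta(\xi)$ with $\|\Theta\|_{\rm Lip}\le C\eta$. Every trajectory approaches a trajectory on the graph exponentially, with a prefactor proportional to its initial distance from the graph.

## 2 Stability and energy

### 2.1 From area contraction to an energy

Convergence under area contraction is classical for $C^1$ fields [11, 12]. The next lemma constructs an energy directly and also applies to Lipschitz fields.

**Lemma 1 (Energy of an area-contracting flow).** *Let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be $K$-Lipschitz. Suppose that almost everywhere $\operatorname{tr}(U^\top\mathrm D\mathcal F\,U)\le-c<0$ for all $2$-frames $U$. Then there is a function $E$ such that, along every trajectory,*

$$
E(x(t))=E(x(0))-\int_0^t|\mathcal F(x(s))|^2\,ds, \tag{7}
$$

*and, for all $x,\tilde x$,*

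$$
|E(x)-E(\tilde x)|\le(1+2K/c)\,|x-\tilde x|\max_{[x,\tilde x]}|\mathcal F|. \tag{8}
$$

*If $\mathcal F$ is affine on each of finitely many polyhedra covering $\mathbb R^n$, every bounded trajectory converges to an equilibrium.*

*Proof.* First let $\mathcal F$ be smooth, with flow $\varphi_t$. The logarithmic derivative of the area of a tangent parallelogram is the trace of $\mathrm D\mathcal F$ on its plane. Thus $\varphi_t$ multiplies areas by at most $e^{-ct}$. For the one-form $\omega=\sum_j\mathcal F_j\,dx_j$, it follows that

$$
|(\varphi_t^*d\omega)(v,w)|\le2Ke^{-ct}|v||w|.
$$

Define

$$
\Omega_T=\int_0^T\varphi_t^*d\omega\,dt,\qquad \alpha_T=\omega+\Omega_T(\mathcal F,\cdot).
$$

The form $\Omega_T$ is closed, and its Lie derivative along $\mathcal F$ is $\varphi_T^*d\omega-d\omega$. Cartan's formula gives $d\alpha_T=\varphi_T^*d\omega$, which tends to zero uniformly. Also, $\alpha_T$ converges locally uniformly to a form $\alpha$ with $|\alpha|\le(1+2K/c)|\mathcal F|$.

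By Stokes' theorem, $\alpha$ integrates to zero around every closed polygon. Hence $\alpha=-dE$ for some $C^1$ function $E$, which satisfies (8). Since $\Omega_T(\mathcal F,\mathcal F)=0$, we have $\alpha(\mathcal F)=|\mathcal F|^2$. This is (7).

For Lipschitz $\mathcal F$, mollification preserves both hypotheses. Normalize the resulting energies to vanish at the origin. By (8) and the Arzelà-Ascoli theorem, a subsequence converges locally uniformly. The fields and flows also converge locally uniformly, so (7) and (8) pass to the limit.

Now let $\mathcal F$ be piecewise affine and $x(t)$ bounded. By (7), $E(x(t))$ decreases to a limit $E_\infty$ and $\int_0^\infty|\mathcal F(x(t))|^2dt<\infty$. Uniform continuity gives $\mathcal F(x(t))\to0$.

The zero set of $\mathcal F$ is a finite union of polyhedra, and by (8) $E$ is constant on each. Let $x^*(t)$ be a zero nearest to $x(t)$. Then $|x-x^*|\le C|\mathcal F(x)|$ along the trajectory. This follows from (T1) on pieces that contain a zero, and from compactness on the others. By (8),

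$$
|E(x)-E(x^*)|\le C'|\mathcal F(x)|^2 .
$$

Since $E(x^*)$ takes finitely many values, it equals $E_\infty$ for large $t$. Then $E-E_\infty\le-C'\,dE/dt$, so $E-E_\infty$ decays exponentially. By (7) and Cauchy-Schwarz, so does $\int_t^{t+1}|\mathcal F|$. The trajectory therefore has finite length and converges. ∎

### 2.2 A criterion for every finite circuit

Let $\hat h_d$ be (2) with the expectation replaced by the average over the $k$ neurons. Put $L=1+\frac\gamma k\sum_i|a_i||b_i|$.

**Theorem 1 (Contraction, monostability, and energy).** *Fix any weights and $1\le d\le m$. Suppose*

$$
\epsilon:=\tfrac12(1-\gamma\hat h_d)>0,\qquad \kappa\ge2L+L^2/\epsilon. \tag{9}
$$

*Then, for every input:*

1. *the flow of (5) multiplies the $d$-volume of every Lipschitz $d$-disc by at most $e^{-d\epsilon t}$;*
2. *if $d=1$, circuit (1) has a globally exponentially stable equilibrium;*
3. *if $d=2$, circuit (1) has a locally Lipschitz energy satisfying (3) at almost every time, and every trajectory converges to an equilibrium.*

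*Proof.* Almost everywhere,

$$
J=\mathrm Df=-I-\frac\gamma k\sum_is_ib_ia_i^\top,\qquad s_i\in\{0,1\}.
$$

Thus $\|J\|\le L$, and every $d$-frame satisfies $\operatorname{tr}(V^\top JV)\le d(\gamma\hat h_d-1)=-2d\epsilon$. The quadratic form of $\mathrm D\mathcal F$ at $(v,w)$ is

$$
\begin{aligned}
(v-w)^\top J(v+w)-\kappa|w|^2
&\le v^\top Jv+2L|v||w|+(L-\kappa)|w|^2\\
&\le v^\top Jv+\epsilon|v|^2-L|w|^2 .
\end{aligned}
$$

The last form is block diagonal, and its $d$ largest eigenvalues belong to the first block. Their sum is at most $-d\epsilon$. Hence

$$
\operatorname{tr}(U^\top\mathrm D\mathcal F\,U)\le-d\epsilon\quad\text{for every $d$-frame }U. \tag{10}
$$

Mollifications of $\mathcal F$ also satisfy (10), so their flows contract $d$-volumes at the stated rate. At each fixed time these flows converge locally uniformly, with bounded Lipschitz constants. The volume of a Lipschitz disc is lower semicontinuous under such convergence, because Jacobian minors converge weakly. This proves part 1.

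For $d=1$, apply part 1 to segments. The flow of (5) is a strict contraction, so it has a globally exponentially stable equilibrium. The variables $z_i$ follow exponentially, proving part 2.

For $d=2$, apply Lemma 1 to (5). In the original time, $\dot E=-(1+\tau)(|\dot p|^2+|\dot q|^2)\le-|\dot y|^2/2$. Regard $\dot z_i$ as the Lipschitz function of the state given by (1). At almost every time,

$$
\frac d{dt}\dot z_i^2\le-2\dot z_i^2+2\gamma|a_i||\dot z_i||\dot y|\le-\dot z_i^2+\gamma^2|a_i|^2|\dot y|^2 .
$$

Therefore

$$
\mathcal E=\Big(2+\frac{2\gamma^2}k\sum_i|a_i|^2\Big)E(p,q)+\frac1k|\dot z|^2
$$

satisfies (3). Lemma 1 gives convergence of $(p,q)$, and hence of $(z,y)$. ∎

**Corollary 1 (Random circuits).** *If $\gamma<\gamma_d$, there is $\tau_0>0$, depending only on $d$, $\gamma$ and the weight distribution, such that eventually the conclusions of Theorem 1 hold for all $\tau\le\tau_0$ and all inputs.*

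*Proof.* The integrand in (2) is Lipschitz on the compact set of frames, with an integrable Lipschitz constant. The strong law on finite nets gives $\hat h_d\to h_d$ almost surely. Also $L\to1+\gamma\mathbb E|a||b|$. Since $\kappa\ge1/\tau$, condition (9) follows. ∎

## 3 Programming the dynamics through the input

A *gate* is a measurable function $s(a,b)\in[0,1]$. It represents the fraction of neurons with given weights that operate in their linear range. Put

$$
M_s=-\mathbb E[s\,ba^\top],\qquad J_s=-I+\gamma M_s .
$$

A gate is *flexible* if it vanishes outside a bounded set $B$ of positive probability and takes values in $[\beta,1-\beta]$ on $B$, for some $\beta>0$.

**Lemma 2 (Adding a prescribed nonlinearity).** *Suppose $(a,b)$ has a density and $s$ is flexible. Let $G:\mathbb R^m\to\mathbb R^m$ be polynomial. There is $\ell>0$ with the following property. For each sufficiently small $\eta>0$, almost surely there are inputs and points $y_k$ such that*

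$$
\ell^{-1}f(y_k+\ell x)\longrightarrow J_sx+\eta G(x)
$$

*in $\|\cdot\|_{\rm Lip}$ on $\{|x|\le5\}$ as $k\to\infty$.*

*Proof.* *Step 1: a state-dependent gate.* The monomials $b_ja^\alpha$ are linearly independent on $B$, since the law has a density. Inverting their Gram matrix gives bounded functions $c_n(a,b)$, supported on $B$, with any prescribed moments $\mathbb E[c_nb_ja^\alpha]$ for $|\alpha|=n$. Expanding $(a^\top x)^n$, we may choose them so that

$$
-\gamma\,\mathbb E\Big[b\sum_{n=1}^{\deg G}c_n(a^\top x)^n\Big]=G(x)-G(0).
$$

Define $\chi(a,b,t)=s+\eta\sum_nnc_nt^{n-1}$. Differentiation gives

$$
-I-\gamma\,\mathbb E[ba^\top\chi(a,b,a^\top x)]=J_s+\eta\,\mathrm DG(x). \tag{11}
$$

For small $\eta$ and all $(a,b)\in B$, the function $\chi$ on $|t|\le5|a|$ takes values in $[\beta/2,1-\beta/2]$ and has total variation at most $\beta/2$.

*Step 2: random thresholds.* Fix $(a,b)\in B$. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $d\chi$ on this interval, and let $\chi_0$ be the value at its left endpoint. Then

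$$
\chi(t)=(\chi_0-|\nu_-|)+\nu_+\{\vartheta<t\}+\nu_-\{\vartheta>t\}.
$$

The first term is nonnegative, and the total mass $\chi_0+|\nu_+|$ is at most one. Thus $\chi(t)=\Pr(t\in T)$ for a random set $T$ that is empty, all of $\mathbb R$, or an open half-line with endpoint $|\vartheta|\le5|a|$. Outside $B$ take $T=\varnothing$. Draw such a set $T_i$ independently for each neuron, given its weights.

*Step 3: the input.* Choose $\ell$ so that $5\gamma\ell|a|\le1/4$ on $B$, and set

$$
t_i=\begin{cases}
-1-5\gamma\ell|a_i|,&T_i=\varnothing,\\
1/2,&T_i=\mathbb R,\\
\gamma\ell\vartheta_i,&T_i=(-\infty,\vartheta_i),\\
1+\gamma\ell\vartheta_i,&T_i=(\vartheta_i,\infty).
\end{cases}
$$

For $|x|\le5$, the number $t_i-\gamma\ell a_i^\top x$ lies in $(0,1)$ exactly when $a_i^\top x\in T_i$. Put

$$
y_k=\frac1k\sum_ib_i[t_i]_0^1-\ell\eta G(0),\qquad u_i=t_i+\gamma a_i^\top y_k .
$$

The field $\ell^{-1}f(y_k+\ell x)$ equals $\eta G(0)$ at zero. Its Jacobian is almost everywhere

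$$
-I-\frac\gamma k\sum_ib_ia_i^\top\mathbf 1\{a_i^\top x\in T_i\}.
$$

Apply (T3) separately to each type of $T_i$, with $\omega_i=(a_i,\vartheta_i)$ for the half-lines. The Jacobian converges uniformly to (11), almost surely. By Fubini's theorem, almost every weight sequence admits a choice of the $T_i$ for which this happens. ∎

**Proposition 1 (A criterion for universality).** *Suppose $(a,b)$ has a density. If some flexible gate makes $J_s$ symmetric and negative semidefinite with a $d$-dimensional kernel, the ensemble is $d$-universal for every $\tau>0$.*

*Proof.* Let the frame $V$ span the kernel. By $C^1$ approximation, we may assume that the target $g$ is polynomial. Apply Lemma 2 with $G(x)=Vg(V^\top x)$, and write $p=y_k+\ell\tilde p$, $q=\ell\tilde q$.

Let $\xi=V^\top\tilde p$. Let $\zeta$ consist of $\tilde q$ and the component of $\tilde p$ orthogonal to $V$. Diagonalize $J_s$. Each zero eigenvalue gives the block $\operatorname{diag}(0,-\kappa)$ in the linear part of (5), and each negative eigenvalue gives a Hurwitz block by (6).

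On $\{|\xi|,|\zeta|\le2\}$ we have $|\tilde p+\tilde q|\le5$, so the system there has the form in (T4). As $k\to\infty$, its nonlinearity $R$ converges in $\|\cdot\|_{\rm Lip}$ to a polynomial $R^\infty$. This limit is independent of $\eta$ and satisfies $R^\infty_1(\xi,0)=g(\xi)$.

Multiply $R$ by a fixed smooth cutoff that is supported in this region and equals one on $\{|\xi|\le3/2,\ |\zeta|\le1\}$. For small $\eta$ and large $k$, (T4) gives an attracting invariant graph. Its reduced field is $\eta\tilde g$, where $\tilde g(\xi)=R_1(\xi,\Theta(\xi))$. On $\mathbb B$,

$$
\|\tilde g-g\|_{\rm Lip}\le C\eta+o(1).
$$

Choose $\eta$ small and then $k$ large. The error is below $\delta$, and $\tilde g$ points inward on $\partial\mathbb B$. The graph over $\mathbb B$ is therefore forward invariant. Nearby trajectories remain where the cutoff equals one, so the conclusions hold for the original system. ∎

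## 4 Sharp thresholds

### 4.1 Monostability

**Theorem 2 (Exact threshold for monostability).** *Let Assumption 2 hold. If $\gamma<\gamma_1$, then eventually (1) has a globally exponentially stable equilibrium for every input and every $\tau\le\tau_0$. If $\gamma>\gamma_1$, then for each $\tau>0$, eventually some input produces an unstable equilibrium.*

*Proof.* The first statement is Corollary 1.

For the second, let $v$ attain $h_1$ and take $s=\mathbf 1\{(a^\top v)(b^\top v)<0\}$. This gate is unchanged when $a$ and $b$ are exchanged, so $M_s$ is symmetric. Since $v^\top M_sv=h_1>1/\gamma$, the matrix $J_s$ has a positive eigenvalue.

Put $t_i=1/2$ when $s(a_i,b_i)=1$ and $t_i=-1$ otherwise. Set $y^*=\frac1k\sum_ib_i[t_i]_0^1$ and $u_i=t_i+\gamma a_i^\top y^*$. Then $z_i^*=[t_i]_0^1$ and $y^*$ form an equilibrium, near which (1) is affine. Moreover $\mathrm Df(y^*)\to J_s$. By (6), the collective Jacobian eventually has an eigenvalue with positive real part. Apart from $-1$, the linearizations of (1) and (5) have the same eigenvalues in the original time, so the equilibrium is unstable. ∎

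### 4.2 Energy and higher-dimensional dynamics

**Theorem 3 (The cascade of thresholds).** *Let Assumption 3 hold and let $1\le d<m$. Then*

$$
h_d=\frac1d\,\mathbb E\Big[\sum_{j=1}^d(\Delta_j^2-S_j^2)\Big]_+, \tag{12}
$$

*and $\gamma_1<\dots<\gamma_{m-1}<\infty$. If $\gamma>\gamma_d$, the ensemble is $d$-universal for every $\tau>0$. If $\gamma<\gamma_d$, it is not $d$-universal for any $\tau\le\tau_0$.*

*Proof.* *The thresholds.* We have

$$
-a^\top VV^\top b=|V^\top\Delta|^2-|V^\top(\bar w+S)|^2 .
$$

Put $Q_V=|V^\top\Delta|^2-|V^\top S|^2$. For fixed $\Delta$, the superlevel sets of $S\mapsto[Q_V]_+$ are convex and symmetric. By (T2), the expectation in (2) is at most $\mathbb E[Q_V]_+$. Equality holds when $V^\top\bar w=0$, which is possible because $d<m$. Rotation invariance gives (12).

Both densities are positive near zero, so every nonempty open cone in $(S,\Delta)$ has positive probability. Hence $h_d>0$. For the same reason, the forms $Q_V$ and $Q_{V'}$ of two distinct subframes have opposite signs with positive probability. The subadditivity argument of Section 1.1 is therefore strict.

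*Above the threshold.* Fix $V$ with $V^\top\bar w=0$ and consider

$$
s=\big(\beta_1\mathbf 1\{Q_V>0\}+\beta_2\big)\,\mathbf 1\{|S|,|\Delta|\le\varrho\}. \tag{13}
$$

This gate is even in $S$ and in $\Delta$ separately. It is also invariant under orthogonal maps that preserve the span of $V$. Hence, for some scalars $\mu,\mu'$,

$$
\begin{aligned}
M_s&=\mathbb E[s(\Delta\Delta^\top-SS^\top)]-\mathbb E[s]\,\bar w\bar w^\top\\
&=\mu VV^\top+\mu'(I-VV^\top)-\mathbb E[s]\,\bar w\bar w^\top .
\end{aligned} \tag{14}
$$

First take $(\beta_1,\beta_2,\varrho)=(1,0,\infty)$, so that $\mu=h_d$. Form $V'$ by replacing one column of $V$ with a unit vector orthogonal to $V$. The event $\{Q_V>0>Q_{V'}\}$ has positive probability, so

$$
(d-1)\mu+\mu'=\mathbb E[sQ_{V'}]<\mathbb E[Q_{V'}]_+=d\mu .
$$

Thus $\mu'<\mu$.

The coefficients $\mu,\mu'$ are linear in $(\beta_1,\beta_2)$ and converge as $\varrho\to\infty$. Take $\varrho$ large and $\beta_2>0$ small. We can then choose $\beta_1$ close to $1/(\gamma h_d)<1$ so that $\mu=1/\gamma>\mu'$. The resulting gate is flexible. By (14), $J_s$ vanishes on the span of $V$ and is negative definite on its orthogonal complement. Proposition 1 applies.

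*Below the threshold.* Choose a target $g$ that points inward on $\partial\mathbb B$ and strictly outward on the sphere of radius $1/2$. For every sufficiently close $\tilde g$, the image of $\mathbb B$ under its flow contains $\frac12\mathbb B$ at all positive times. The disc in Definition 1 would therefore keep a volume bounded away from zero. This contradicts Corollary 1. ∎

**Corollary 2 (Multistability, oscillation, and chaos).** *Let Assumption 3 hold and fix $\tau>0$. Eventually, some input produces:*

1. *at least $n$ stable equilibria, for any prescribed $n$, if $m\ge2$ and $\gamma>\gamma_1$;*
2. *a stable limit cycle, if $m\ge3$ and $\gamma>\gamma_2$;*
3. *a topological horseshoe of a return map of (5), if $m\ge4$ and $\gamma>\gamma_3$.*

*In particular, for $m\ge3$ and sufficiently fast inhibition, $\gamma_2$ is the exact threshold for the existence of an energy at every input.*

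*Proof.* Apply Theorem 3 with the following targets.

For $d=1$, take $g$ with $n$ zeros of negative slope. These persist, and remain stable, under small Lipschitz perturbations.

For $d=2$, take $g$ given in polar coordinates by $\rho'=\frac12-\rho$, $\phi'=1$ near $\rho=\frac12$. After a small Lipschitz perturbation, the return map is still a contraction of an interval into itself.

For $d=3$, take $g$ with a Smale horseshoe in a return map. Its crossing conditions persist under small uniform perturbations and give a topological horseshoe [18].

No function can decrease strictly around a periodic orbit. The last claim therefore follows from part 2 and Corollary 1. ∎

## 5 Explicit ensembles

### 5.1 Gaussian synapses

The Gaussian ensemble of the main text satisfies Assumption 3. The covariances of $S$ and $\Delta$ are $\frac{\sigma^2}2(1+\cos\theta)I$ and $\frac{\sigma^2}2(1-\cos\theta)I$.

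**Proposition 2 (Closed form).** *For this ensemble, (4) holds for $1\le d<m$.*

*Proof.* By (12), $h_d=\frac{\sigma^2}d\mathbb E[-X^\top Y]_+$, where $X,Y\in\mathbb R^d$ are standard Gaussian vectors with coordinatewise correlation $\cos\theta$. Write

$$
X^\top Y=|X|\,(|X|\cos\theta+Z\sin\theta),
$$

with $Z$ standard normal and independent of $X$. Put $(|X|,Z)=\rho(\sin t,-\cos t)$. The radius and angle are independent, $\mathbb E\rho^2=d+1$, and $t\in[0,\pi]$ has density proportional to $\sin^{d-1}t$. Moreover $-X^\top Y=\rho^2\sin t\,\sin(\theta-t)$. Integrate over $t<\theta$ and use $\int_0^\pi\sin^{d+1}t\,dt=\frac d{d+1}\int_0^\pi\sin^{d-1}t\,dt$. ∎

Let $W$ be the synaptic matrix of (1). The circuit satisfies LDS if some positive diagonal $\Lambda$ makes $x^\top\Lambda(I-W)x>0$ for all $x\ne0$.

**Proposition 3 (Range of diagonal stability).** *In the Gaussian ensemble with $m\ge3$, LDS eventually holds if $\gamma\sigma^2<\Gamma_0$ and eventually fails if $\gamma\sigma^2>\frac{m-1}{m-2}\Gamma_0$. Here $\Gamma_0=2/(1-\cos\theta)$.*

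*Proof.* Give weight $1/(\gamma k)$ to excitatory neurons and weight one to interneurons. With $\Delta_i=(a_i-b_i)/2$, the quadratic form is

$$
\frac1{\gamma k}\sum_i(z_i+\gamma\Delta_i^\top y)^2+|y|^2-\frac\gamma k\sum_i(\Delta_i^\top y)^2. \tag{15}
$$

Since $\mathbb E\Delta\Delta^\top=\sigma^2I/\Gamma_0$, the first claim follows.

For the second we use the dual test of [19]. Assign a vector $v_n$ to each neuron, not all zero. If $\langle v_n,v_n-\sum_lW_{nl}v_l\rangle\le0$ for every $n$, then summing with any positive weights contradicts LDS.

Let $P$ project orthogonally to the all-ones vector, and put $X_i=Pa_i$, $Y_i=Pb_i$. Assign $Pe_j$ to interneuron $j$, and assign to excitatory neuron $i$ the vector

$$
v_i=\frac\gamma2\Big(\frac{|X_i|}{|Y_i|}Y_i-X_i\Big).
$$

The excitatory conditions hold because $\langle v_i,v_i+\gamma X_i\rangle=0$. By permutation symmetry, each inhibitory expression converges to

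$$
\frac1m\Big(m-1-\frac\gamma2\,\mathbb E\big[|X||Y|-X^\top Y\big]\Big). \tag{16}
$$

Now $2(|X||Y|-X^\top Y)=|X-Y|^2-(|X|-|Y|)^2$. The first term has mean $2(m-1)\sigma^2(1-\cos\theta)$. The second has mean at most $2\sigma^2(1-\cos\theta)$. To see this, expand the $1$-Lipschitz function $|\cdot|$ in Hermite polynomials and use $1-\cos^n\theta\le n(1-\cos\theta)$. Hence (16) is at most $\frac1m\big(m-1-(m-2)\gamma\sigma^2/\Gamma_0\big)$, which is negative. ∎

### 5.2 Log-normal synapses

**Proposition 4 (Independent positive weights).** *Let $a_j=e^{\sigma X_j}$ and $b_j=e^{\sigma Y_j}$, where the $(X_j,Y_j)$ are independent standard Gaussian pairs with correlation $\cos\theta\in(-1,1)$. Fix $m\ge2d$ and $\Gamma>0$, and put $\gamma=\Gamma/\sigma^2$. For all sufficiently small $\sigma$:*

1. *if $\Gamma<\Gamma_d$, then $\gamma<\gamma_d$, so Corollary 1 applies;*
2. *if $\Gamma>\Gamma_d$, the ensemble is $d$-universal for every $\tau>0$.*

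*Proof.* Write $a=\mathbf 1+\sigma(S_\sigma+\Delta_\sigma)$ and $b=\mathbf 1+\sigma(S_\sigma-\Delta_\sigma)$. As $\sigma\to0$, the pair $(S_\sigma,\Delta_\sigma)$ converges in $L^2$ to $(S,\Delta)=\frac12(X+Y,X-Y)$.

For $\alpha,\beta\ge0$, both partial derivatives of $[\alpha^2-\beta^2]_+$ are bounded by $2\alpha$ in absolute value. Consequently, replacing $(S_\sigma,\Delta_\sigma)$ by $(S,\Delta)$ changes

$$
\mathbb E\big[|V^\top\Delta_\sigma|^2-|V^\top(S_\sigma+\mathbf 1/\sigma)|^2\big]_+
$$

by $o(1)$, uniformly in $V$. The Gaussian maximum does not depend on the mean, so $h_d/\sigma^2\to1/\Gamma_d$. This proves part 1.

For part 2, let $V$ have columns $(e_{2j-1}-e_{2j})/\sqrt2$. Take the Gaussian gate (13) with $\mu=1/\Gamma>\mu'$, viewed as a function of $(a,b)$ through $(X,Y)$. The log-normal matrix $M_s$ is symmetric. It commutes with the exchange of coordinates within each of the $d$ pairs and with permutations of these pairs. Thus $M_sV=\mu_\sigma V$ for a scalar $\mu_\sigma$, and $\mu_\sigma/\sigma^2\to1/\Gamma$.

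For a unit vector $e$ orthogonal to $V$, completing the square in $e^\top\mathbf 1/\sigma$ gives

$$
\frac{e^\top M_se}{\sigma^2}\le
\mathbb E\big[s\big((e^\top\Delta_\sigma)^2-(e^\top S_\sigma)^2\big)\big]
+\frac{(\mathbb E[s\,e^\top S_\sigma])^2}{\mathbb E[s]}.
$$

The right side tends to $\mu'$ uniformly in $e$, because $\mathbb E[sS]=0$. Multiply $s$ by $1/(\gamma\mu_\sigma)$, which tends to one. For small $\sigma$, the resulting gate satisfies Proposition 1. ∎

**Remark 1 (The distribution matters).** Let all weights be independent and uniform on $\{0,1\}$, so that $\sigma^2=1/4$. Then $h_1\le\max_{|v|=1}\mathbb E(v^\top\Delta)^2=1/8$. Taking $v$ proportional to $(m-1,-1,\dots,-1)$ shows that $h_1\to1/8$ as $m\to\infty$. Hence $\sigma^2\gamma_1\to2$, compared with $\pi$ for uncorrelated Gaussian weights. By (15), LDS eventually holds for $\gamma\sigma^2<2$, so it is asymptotically sharp for these binary synapses.

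**Remark 2 (A condition on $\tau$ is necessary).** In the Gaussian ensemble with $m\ge3$, take a $2$-frame $V$ orthogonal to the mean and the gate $s=\mathbf 1\{\det(V^\top a,V^\top b)>0\}$. The span of $V$ is invariant under $J_s$. Conditioning on $V^\top a$ gives the eigenvalues

$$
\nu=-1-\Gamma\Big(\frac{\cos\theta}2\pm\frac{i\sin\theta}4\Big),\qquad \Gamma=\gamma\sigma^2 .
$$

By (6) and the input construction in Theorem 2, an unstable equilibrium eventually exists if

$$
\Gamma^2\sin^2\theta>8\kappa\,(2+\Gamma\cos\theta).
$$

For fixed $\tau$ and $\theta\to0$, this occurs at $\Gamma\sim8\kappa/\theta^2$, far below $\Gamma_1\sim3\pi/\theta^3$. The bound $\tau_0$ therefore cannot be chosen uniformly over distributions and gains.
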